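# The Benefits of SGD on a Fixed Least Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou et al. (2021) showed that optimally tuned ridge regression can need $N^2/\log^2N$ samples to match stochastic gradient descent (SGD) with $N$ samples. Their examples change with $N$. We determine how much of this gap can occur along the learning curves of a single problem. For every noisy, well-specified problem satisfying a standard fourth-moment condition, and for SGD with a tuned stepsize schedule and tuned averaging weights, we show: (1) ridge regression needs only $o(N^{5/3}/\log^{2/3}N)$ samples; (2) for infinitely many $N$, it needs only $N^{3/2}/\log^{5/2-o(1)}N$ samples; (3) if the exponent of the gap exceeds $3/2$ along one subsequence, then ridge regression catches up with $O(N)$ samples along another. Both rates are sharp, already for one-hot data and for Gaussian data. We also find all possible pairs of lower and upper exponents.

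## 1 Introduction

An optimization algorithm can act as a regularizer, and least squares is one of the few settings where this effect can be measured precisely. The natural benchmark is ridge regression. The natural unit is the number of samples that one method needs to match the risk of the other.

Zou et al. (2021) carried out this comparison for one-hot and Gaussian data. On a broad class of problems, SGD matches ridge regression after a logarithmic increase in sample size. In the other direction, for each $N$ they constructed a problem on which ridge regression needs about $N^2/\log^2N$ samples to match SGD with $N$ samples.

In the second statement the problem is chosen after the sample size. It therefore describes one point on each of many different pairs of learning curves, whereas a learner who collects more data stays on the same problem. This leads to the following question:

> *How large can the advantage of SGD over ridge regression be on one fixed problem, and how much of it can last?*

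**Our Contributions.** Let $M(N)$ be the number of samples that tuned ridge regression needs to match tuned SGD with $N$ samples.

- **The peak exponent is $5/3$.** Every problem satisfies $M(N)=o(N^{5/3}/\log^{2/3}N)$, and every rate of smaller order is reached infinitely often on some problem. The quadratic gap thus never occurs on a fixed problem, even along a subsequence.
- **The sustained exponent is $3/2$.** Some problem satisfies $M(N)\ge N^{3/2}(\log\log N)^\beta/\log^{5/2}N$ for all large $N$ if and only if $\beta\le1/2$.
- **Any larger advantage collapses.** If $M(N)\ge N^{3/2+\delta}$ infinitely often for some $\delta>0$, then $M(N)=O(N)$ along a subsequence.

The upper bounds allow any feature distribution with a fourth-moment bound, including every bounded kernel, and general stepsize schedules and averaging weights. The matching examples use only the setting of Zou et al.: one-hot or Gaussian data, a constant stepsize, and tail-averaging.

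**Notation.** The symbols $\lesssim,\gtrsim$ hide constants depending only on the parameters $\alpha,\theta,K$ of Section 3, and $\lesssim_W$ also allows dependence on $W$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the whole problem. We write $\|w\|_H^2=w^\top Hw$, and $\log^{(k)}$ for the $k$-fold iterated logarithm.

## 2 Related Work

**Instance-Wise Risk Comparisons.** Dhillon et al. (2013) compared principal component regression with ridge regression under a fixed design. Following Zou et al. (2021), Wu et al. (2026) showed that gradient descent dominates ridge regression and is incomparable with SGD. Kim et al. (2026) showed that principal component regression dominates all monotone spectral filters. The notion of a polynomial separation in these random-design comparisons allows the problem to depend on the sample size.

**Saturation.** The bias of ridge regression cannot decay faster than the square of its regularization parameter (Neubauer, 1997; Li et al., 2023), while tail-averaged SGD has no such limit (Mücke et al., 2019). For eigenvalues $i^{-a}$ with $a>1$ and source exponent $r>1$, the respective rates are $n^{-2a/(2a+1)}$ and $N^{-2ar/(2ar+1)}$; see also Wu et al. (2026). These rates already give sample exponents approaching $3/2$. They say nothing about problems without power-law structure, which turn out to exceed $3/2$, but only intermittently.

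**Tools.** Our examples use the SGD upper bounds and ridge lower bounds of Zou et al. (2021), which build on Zou et al. (2023), Bartlett et al. (2020), and Tsigler and Bartlett (2023). Our ridge upper bound uses a leave-one-out idea of Mourtada and Rosasco (2022). Expressing the ridge bias through the spectral tail of the signal is classical in inverse problems (Neubauer, 1997). The distinction between worst-case and fixed-distribution learning curves, and the method of combining hard examples at separated scales, appear in Antos and Lugosi (1998) and Bousquet et al. (2021).

## 3 Problem Setup and Preliminaries

Let $\mathcal H$ be a separable Hilbert space, and let $y=\langle x,w^*\rangle+\xi$ with $x\in\mathcal H$. As in Zou et al. (2021), the true parameter $w^*$ belongs to $\mathcal H$. We exclude the trivial case $w^*=0$. A *problem* is such a distribution satisfying the following assumption.

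**Assumption 3.1.** The operator $H=\mathbb E[xx^\top]$ is positive definite with finite trace, and
$$\mathbb E\big[\|x\|^2xx^\top\big]\preceq\alpha\operatorname{tr}(H)\,H .$$
The noise $\xi$ is independent of $x$, with mean zero and variance $\sigma^2>0$.

One-hot data, for which $x$ is a random standard basis vector, satisfy this with $\alpha=1$. Centered Gaussian data satisfy it with $\alpha=3$, and bounded features with some finite $\alpha$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, and let $w[i]$ denote coordinates in its eigenbasis. Define
$$R^2=\frac{\|w^*\|_H^2}{\sigma^2},\qquad W=\max\Big\{1,\frac{\operatorname{tr}(H)\|w^*\|^2}{\sigma^2}\Big\}.$$

**SGD with General Stepsizes and Averaging.** Starting at $w_0=0$, SGD computes
$$w_j=w_{j-1}+\gamma_j\big(y_j-\langle x_j,w_{j-1}\rangle\big)x_j,\qquad \hat w=\sum_{j=0}^Na_jw_j .$$
The weights $a_j\ge0$ sum to one. The stepsizes lie in $[0,\theta/\lambda_1]$ for a fixed $\theta\in[1/2,1)$. In dimension at least two, a suitable $\theta$ covers the range $\gamma\le1/\operatorname{tr}(H)$ of Zou et al.

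Let $\mathrm{SGD}(N)$ be the infimum of $\mathbb E\|\hat w-w^*\|_H^2$ over all deterministic stepsizes and weights. Every result below also holds, with the same proof, if the infimum is restricted to a constant stepsize with tail-averaging.

**Ridge Regression.** Let $\mathrm{Ridge}(n)$ be the infimum over $\lambda>0$ of the same expected risk for the estimator
$$\Big(\sum_{j\le n}x_jx_j^\top+\lambda I\Big)^{-1}\sum_{j\le n}y_jx_j .$$

**Sample Inflation.** Zou et al. compare risks up to constant factors. To make the factor explicit, fix any $K>1$ and set
$$M(N)=\min\{n\ge N:\ \mathrm{Ridge}(n)\le K\cdot\mathrm{SGD}(N)\}.$$
Thus our upper bounds apply with $K$ arbitrarily close to one, and our examples apply with $K$ arbitrarily large.

## 4 Warm-Up: Problems of Bounded Norm

We first let the problem depend on $N$, but keep track of $W$.

**Theorem 4.1 (Instance-wise comparison, bounded norm).** For every problem and every $N\ge2$,
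$$M(N)\lesssim WN+\frac{W^{2/3}N^{5/3}}{\log^{2/3}N}.$$

**Theorem 4.2 (Best-case comparison, bounded norm).** Let $N$ be sufficiently large and $1\le W\le\sqrt N/\log^2N$. There are a one-hot problem and a Gaussian problem with this value of $W$, with $R\le1$, and with
$$M(N)\gtrsim\frac{W^{2/3}N^{5/3}}{\log^{2/3}N}.$$

The bounds match throughout this range. At its upper end they equal $N^2/\log^2N$, the rate of Zou et al. That rate therefore requires $W\gtrsim\sqrt N/\log^2N$. Their examples have $R=1$, but $W$ is of order $\sqrt N/\log N$ in the one-hot case and $N/\log N$ in the Gaussian case.

## 5 Fixed Least Squares Problems

We now fix the problem and let $N$ grow. A first observation favors SGD: the spectral and logarithmic factors in the Gaussian instance-wise comparison of Zou et al. eventually disappear.

**Proposition 5.1.** On every one-hot or Gaussian problem, $\mathrm{SGD}(N)\lesssim(1+R^2)\,\mathrm{Ridge}(N)$ for all sufficiently large $N$.

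It remains to determine how far ahead SGD can be.

**Theorem 5.2 (Peak advantage).** Every problem satisfies
$$M(N)=o\big(N^{5/3}/\log^{2/3}N\big).$$
Conversely, for every positive sequence $\omega_N\to0$, there are a one-hot problem and a Gaussian problem on which $M(N)\ge\omega_NN^{5/3}/\log^{2/3}N$ for infinitely many $N$.

An advantage that holds at every large sample size must be polynomially smaller.

**Theorem 5.3 (Sustained advantage).** There is a problem on which
$$M(N)\ge\frac{N^{3/2}(\log\log N)^\beta}{\log^{5/2}N}\quad\text{for all sufficiently large }N$$
if and only if $\beta\le1/2$. When it exists, it can be taken to be one-hot or Gaussian.

The two exponents are linked by a finite-sample inequality. Informally, call $N_0$ a *tie* if $M(N_0)$ is within a constant factor of $N_0$.

**Theorem 5.4 (Growth after a tie).** For every problem, every $N\ge1$ and every $\delta\in(0,1]$, there is an integer $1\le N_0\le N$ such that
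$$M(N_0)\lesssim_W\frac{N_0}{\delta}\qquad\text{and}\qquad M(N)\lesssim_W\frac{N^\delta}{\delta}\min\Big\{\frac{N^2}{N_0},\ N_0^{1/2}N^{3/2}\Big\}.$$
Conversely, for every integer $N_0\ge4$, there are a one-hot problem and a Gaussian problem with $W=1$ on which
$$M(N)\gtrsim\frac1{\log^8N}\min\Big\{\frac{N^2}{N_0},\ N_0^{1/2}N^{3/2}\Big\}\quad\text{for all }N\ge N_0 .$$

Taking $\delta=1/\log N$ makes all losses logarithmic. On a log-log plot, the extremal curve leaves the tie with slope $2$. It reaches $N^{5/3}$ at $N=N_0^3$ and continues with slope $3/2$. To regain an exponent above $3/2$, the problem must pass through a new tie.

Finally, define
$$\underline\rho=\liminf_{N\to\infty}\frac{\log M(N)}{\log N},\qquad\overline\rho=\limsup_{N\to\infty}\frac{\log M(N)}{\log N}.$$

**Theorem 5.5 (All possible exponents).** The set of pairs $(\underline\rho,\overline\rho)$ attained by problems is
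$$\big\{1\le\underline\rho\le\overline\rho\le\tfrac32\big\}\ \cup\ \big\{\underline\rho=1,\ \tfrac32<\overline\rho\le\tfrac53\big\}.$$
Each pair is attained by a one-hot problem and by a Gaussian problem. Moreover, $\overline\rho>3/2$ implies $\liminf_NM(N)/N<\infty$.

In particular, there is no gradual trade-off between the two exponents. If $M(N)/N$ tends to infinity, however slowly, then $M(N)\le N^{3/2+o(1)}$.

## 6 An Overview of the Proof

Rescaling $x$ and $y$ preserves $M(N)$, $R$, $W$ and $\alpha$. From now on we assume $\operatorname{tr}(H)=\sigma^2=1$. Put $s_i=\lambda_iw^*[i]^2$ and define
$$F(t)=\sum_is_ie^{-t\lambda_i},\qquad B(t)=\sum_is_i\min\{1,(t\lambda_i)^{-2}\},$$
$$S(t)=\sum_{i:\,t\lambda_i\le1}s_i,\qquad D(t)=\sum_i\min\{1,(t\lambda_i)^2\}.$$
At spectral resolution $1/t$, these represent the SGD bias, the ridge bias, the unresolved signal and the effective dimension. Termwise comparison gives
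$$D(t)\le t,\qquad D(t)\le D(T)\le(T/t)^2D(t)\quad(T\ge t),\tag{1}$$
$$\max\{F(t),S(t)\}\le B(t)\le\frac Wt,\qquad B(t)=\frac2{t^2}\int_0^tvS(v)\,dv.\tag{2}$$

Fix $\eta\in(0,1/4)$ such that
$$(1+\eta)^4(1+6\eta)\le K(1-\eta)^3.\tag{3}$$

**Lemma 6.1 (Risk bounds).** There are constants $c_0,c_1\in(0,1)$, depending only on $K$ and $\theta$, such that the following hold.

(a) $\mathrm{SGD}(N)\ge\inf_{t\ge0}\{(1-\eta)^2F(t)+c_0D(t)/N\}$.

(b) $\mathrm{Ridge}(n)\le(1+\eta)^4\big(B(T)+D(T)/n\big)$ whenever $0<T\le\eta^2n/\alpha$.

(c) For one-hot or Gaussian data, $N\ge2$, $0<t\le c_1N$ and $0<T\le n$,
$$\mathrm{SGD}(N)\lesssim(1+R^2)\Big(F(t)+\frac{D(t)}N\Big),\qquad\mathrm{Ridge}(n)\gtrsim\min\Big\{1,B(T),\frac{D(T)}n\Big\}.$$

Parts (a) and (b) give the upper bounds on $M(N)$. Part (c) is known and gives the examples. We sketch the arguments here, and the appendices contain the full proofs.

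**Proof Sketch of Theorems 5.2 and 5.4.** Place a unit coefficient on an eigenvalue $1/\tau$, and suppose that $D(\tau)$ is bounded. Both methods begin to learn this coefficient at $N_0\approx\tau$. Ignoring logarithms, SGD then reaches risk $1/N$ while staying at $t\approx\tau$.

The ridge bias is $\tau/T^2$, so ridge regression must move to $T\approx\sqrt{\tau N}$ and use about $ND(T)$ samples. By (1), $D(T)$ is at most of order $\min\{N/\tau,\sqrt{\tau N}\}$. This is largest at $\tau=N^{1/3}$, which gives the exponent $5/3$. For a general signal, a maximizer of $v^pS(v)$, with $p$ slightly below $2$, plays the role of $\tau$.

**Proof Sketch of Theorem 5.3.** If $\|w^*\|_{H^{-1}}=\infty$, we find infinitely many ties up to logarithmic factors. Otherwise $M(N)$ is bounded in terms of $D$ alone. A sustained advantage then forces $D$ to be large near $\sqrt N$ relative to its value near $\log N$. Applying this relation at three successive scales contradicts the finiteness of the trace when $\beta>1/2$.

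## 7 Conclusions

On a fixed least squares problem, the sample advantage of SGD over ridge regression has peak exponent $5/3$ and sustained exponent $3/2$. An advantage with exponent above $3/2$ must vanish infinitely often. Changing the stepsize schedule or the averaging weights does not move either limit. Our analysis does not cover momentum, data-dependent stepsizes, noiseless labels, or targets outside $\mathcal H$.

## A Proof of the Risk Bounds

### A.1 Lower bound for SGD: Lemma 6.1(a)

Define the polynomials
$$g(z)=1-\sum_ja_j\prod_{l\le j}(1-\gamma_lz),\qquad p_l(z)=\gamma_l\sum_{j\ge l}a_j\prod_{l<m\le j}(1-\gamma_mz).$$
Then $\mathbb E\hat w=g(H)w^*$, and telescoping gives $\sum_lzp_l(z)=g(z)$.

Fix $i$. The variables $Z_l=\xi_lx_l[i]/\sqrt{\lambda_i}$, for $1\le l\le N$, are centered and orthonormal. The output is affine in $\xi_l$, with coefficient
$$\gamma_l\sum_{j\ge l}a_j(I-\gamma_jx_jx_j^\top)\cdots(I-\gamma_{l+1}x_{l+1}x_{l+1}^\top)x_l .$$
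By independence, $\mathbb E[\hat w[i]Z_l]=\sqrt{\lambda_i}\,p_l(\lambda_i)$. The Bessel and Cauchy–Schwarz inequalities give
$$\lambda_i\operatorname{Var}(\hat w[i])\ge\sum_l\lambda_i^2p_l(\lambda_i)^2\ge g(\lambda_i)^2/N .$$
Hence
$$\mathbb E\|\hat w-w^*\|_H^2\ge\sum_is_i(1-g(\lambda_i))^2+\frac1N\sum_ig(\lambda_i)^2.\tag{4}$$

Let $J$ be the first index with $\sum_{j\le J}a_j\ge1-\eta$, so that $\sum_{j\ge J}a_j\ge\eta$. Put $\Gamma=\sum_{l\le J}\gamma_l$. For $0\le u\le\theta$ we have $e^{-u/(1-\theta)}\le1-u\le e^{-u}$. Therefore, for $0\le z\le\lambda_1$,
$$1-g(z)\ge(1-\eta)e^{-\Gamma z/(1-\theta)},\qquad g(z)\ge\eta(1-e^{-\Gamma z})\ge\frac\eta2\min\{1,\Gamma z\}.$$
Insert these into (4), with $t=2\Gamma/(1-\theta)$ and $c_0=\eta^2(1-\theta)^2/16$. This proves (a), and in particular $\mathrm{SGD}(N)>0$. ∎

### A.2 Upper bound for ridge regression: Lemma 6.1(b)

Set $\lambda=n/T\ge\alpha/\eta^2$ and $A_m=\sum_{j\le m}x_jx_j^\top+\lambda I$. We claim that, for every fixed $b\in\mathcal H$ and $m\ge1$,
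$$\mathbb E\|A_{m-1}^{-1}b\|_H^2\le(1+\eta)^4\|(mH+\lambda I)^{-1}b\|_H^2.\tag{5}$$

Write $v=(mH+\lambda I)^{-1}b$, $f=A_m^{-1}b$ and $f'=A_{m-1}^{-1}b$. The vector
$$\zeta=A_m(f-v)=\sum_{j\le m}(H-x_jx_j^\top)v$$
satisfies $\mathbb E\|\zeta\|^2\le m\alpha\|v\|_H^2$. Also,
$$\sum_{j\le m}\langle x_j,f-v\rangle^2\le\zeta^\top A_m^{-1}\zeta\le\|\zeta\|^2/\lambda .$$
By exchangeability, $\mathbb E\langle x_m,f-v\rangle^2\le\eta^2\|v\|_H^2$. Hence $\mathbb E\langle x_m,f\rangle^2\le(1+\eta)^2\|v\|_H^2$.

The Sherman–Morrison formula gives
$$\langle x_m,f\rangle^2\ge\langle x_m,f'\rangle^2(1+\|x_m\|^2/\lambda)^{-2}.$$
Condition on $f'$ and reweight the law of $x_m$ by $\langle x_m,f'\rangle^2$. Under this law, $\|x_m\|^2$ has mean at most $\alpha$. Jensen's inequality yields $\mathbb E\langle x_m,f\rangle^2\ge(1+\eta^2)^{-2}\,\mathbb E\|f'\|_H^2$, which proves (5).

The ridge bias is $\mathbb E\|\lambda A_n^{-1}w^*\|_H^2$. By (5) with $m=n+1$, it is at most $(1+\eta)^4B(T)$.

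The variance is $n\,\mathbb E\|A_n^{-1}x_n\|_H^2$, which is at most $n\,\mathbb E\|A_{n-1}^{-1}x_n\|_H^2$ by Sherman–Morrison. Applying (5) conditionally on $x_n$ bounds it by
$$(1+\eta)^4\sum_i\frac{n\lambda_i^2}{(n\lambda_i+\lambda)^2}\le(1+\eta)^4\frac{D(T)}n.\qquad∎$$

### A.3 Known bounds for one-hot and Gaussian data: Lemma 6.1(c)

We quote the following results from Zou et al. (2021, Appendices A.1, A.2, B.1 and C). The third is also stated in Wu et al. (2026, Section 2.1).

1. For both kinds of data, run $2m$ steps of SGD with a constant stepsize $\gamma$ below an absolute constant, and average the second half. With $t=\gamma m$, the risk is $\lesssim F(t)+(1+R^2)D(t)/m$.
2. For one-hot data, the ridge risk with parameter $\lambda$ is
$$\gtrsim\sum_i\frac{\lambda^2s_i}{(n\lambda_i+\lambda)^2}+\sum_i\frac{n\lambda_i^2}{(n\lambda_i+\lambda+1)^2}.$$
3. For Gaussian data and each $\lambda$, there is an index $k$ such that, with $T'=n/(\lambda+\sum_{i>k}\lambda_i)$, the ridge risk is
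$$\gtrsim\sum_{i\le k}\frac{s_i}{(T'\lambda_i)^2}+\sum_{i>k}s_i+\min\Big\{1,\frac{k+T'^2\sum_{i>k}\lambda_i^2}n\Big\}.$$

Item 1 with $m=\lfloor N/2\rfloor$ gives the SGD bound. In item 2 put $T'=n/\lambda$. In both cases the ridge risk is then
$$\gtrsim B(T')+\min\{1,D(\min\{T',n\})/n\}.$$
Use the first term if $T'\le T$ and the second otherwise. ∎

### A.4 Two comparison lemmas

**Lemma A.1 (Matching).** If $0<(1-\eta)^3\epsilon\le\mathrm{SGD}(N)$ and $B(T)\le(1+5\eta)\epsilon$, then
$$M(N)\lesssim N+\frac{W+D(T)}\epsilon .$$

*Proof.* By (2), we may replace $T$ by $\min\{T,W/\epsilon\}$. Take any integer $n\ge\max\{N,\alpha T/\eta^2,D(T)/(\eta\epsilon)\}$. Lemma 6.1(b) and (3) give
$$\mathrm{Ridge}(n)\le(1+\eta)^4(1+6\eta)\epsilon\le K\cdot\mathrm{SGD}(N).\qquad∎$$

**Lemma A.2 (Separation).** There is a constant $C_1\ge1$ with the following property. Consider a one-hot or Gaussian problem with $R\le1$, and let $N\ge2$, $t\le c_1N$ and $T\le N$. If
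$$F(t)+D(t)/N\le\epsilon\qquad\text{and}\qquad B(T)\ge C_1\epsilon,$$
then $M(N)\gtrsim D(T)/\epsilon$.

*Proof.* Since $B(T)\le1$, Lemma 6.1(c) with $n=M(N)$ gives $\min\{B(T),D(T)/n\}\le C\epsilon$ for a constant $C$. Take $C_1>C$. ∎

Each example below is specified by a spectrum of sum one and by the coordinates of $w^*$. It therefore defines both a one-hot problem and a Gaussian problem.

## B Proofs for Problems of Bounded Norm

### B.1 Proof of Theorem 4.1

Put $\epsilon=\mathrm{SGD}(N)/(1-\eta)^3$. If $R^2\le(1+\eta)\epsilon$, then letting $T\to0$ in Lemma 6.1(b) gives $M(N)=N$. Assume otherwise.

Lemma 6.1(a) provides $t$ with $F(t)\le\epsilon$ and $D(t)\lesssim N\epsilon$. Since $R^2e^{-t\lambda_1}\le\epsilon$, we have $t\lambda_1\ge\log(1+\eta)$. Thus $D(t)\gtrsim1$ and $1/\epsilon\lesssim N$.

Fix $k\ge0$ and $L\ge1$, and let
$$G_k=\sum_{i\le k}w^*[i]^2/\lambda_i,\qquad W_k=\sum_{i>k}w^*[i]^2 .$$
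Split the indices $i>k$ into the ranges $t\lambda_i\le\eta$, $\eta<t\lambda_i\le L$ and $t\lambda_i>L$. The signal in the first two ranges is at most $e^\eta\epsilon$ and $e^L\epsilon$, respectively. In the third range, $1/\lambda_i\le t/L$. Hence
$$B(T)\le e^\eta\epsilon+\frac1{T^2}\Big(G_k+\frac{e^Lt^2\epsilon}{\eta^2}+\frac{W_kt}L\Big).$$
Choose
$$T^2=\max\Big\{\frac{G_k}{\eta\epsilon},\ \frac{e^Lt^2}{\eta^3},\ \frac{W_kt}{\eta L\epsilon}\Big\}.$$
Then $T\ge t$ and $B(T)\le(1+5\eta)\epsilon$.

We bound $D(T)$ using (1). If the first entry is the maximum, then $D(T)\le T\lesssim\sqrt{G_kN}$. If the second is, then $D(T)\lesssim e^LN\epsilon$. If the third is, then
$$T^2D(T)\le\frac{T^4}{t^2}D(t)\lesssim\frac{W_k^2N}{L^2\epsilon}\lesssim\Big(\frac{W_kN}L\Big)^2,\tag{6}$$
and the left side is at least $D(T)^3$. Lemma A.1 now gives
$$M(N)\lesssim(W+e^L)N+G_k^{1/2}N^{3/2}+N\Big(\frac{W_kN}L\Big)^{2/3}.\tag{7}$$
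The theorem follows with $k=0$ and $L=1+\frac12\log N$. ∎

We record two further consequences. First, (7) gives $M(1)\lesssim W$.

Second, suppose that $\sum_i\lambda_i^q<\infty$ for some $q\in(0,1]$. Then $D(T)\le T^q\sum_i\lambda_i^q$, so (6) with $k=0$ and $L=1$ gives $D(T)^{1+2/q}=O(N^2)$. Consequently,
$$M(N)=O\big(N^{1+2q/(2+q)}\big).\tag{8}$$

### B.2 Proof of Theorem 4.2

Let $L=\log N$, $m=\lceil(WN/L)^{2/3}\rceil\le N$ and $\tau=\sqrt m/L$. Take one eigenvalue $1/\tau$ with coefficient $\sqrt W$, and $m$ eigenvalues $(1-1/\tau)/m$ with coefficient zero. Then
$$R^2=W/\tau\le(W^2L^4/N)^{1/3}\le1 .$$

At $t=\sqrt m$ we have $F(t)\le1/N$ and $D(t)\le2$. Set $\epsilon=3/N$ and $T=m/\sqrt{6C_1}$. For large $N$, we have $t\le c_1N$, $\tau\le T\le N$, and
$$B(T)=\frac{W\tau}{T^2}=\frac{6C_1W}{Lm^{3/2}}\ge C_1\epsilon,\qquad D(T)\gtrsim m .$$
Lemma A.2 gives $M(N)\gtrsim mN$. ∎

## C Proofs for Fixed Problems

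### C.1 Proof of Proposition 5.1

By dominated convergence,
$$TB(T)=\sum_iw^*[i]^2\min\{T\lambda_i,(T\lambda_i)^{-1}\}\to0\quad\text{as }T\to\infty .$$
Hence $B(c_1N)<D(c_1N)/N$ for large $N$. As $T\to0$, we have $B(T)\to R^2$ and $D(T)\to0$. By continuity, some $T\le c_1N$ satisfies $B(T)=D(T)/N\le1$. Apply Lemma 6.1(c) with $t=T$ and $n=N$, and use $F\le B$. ∎

### C.2 Proof of Theorem 5.2

For each fixed $k$, inequality (7) with $L=1+\frac12\log N$ gives
$$\limsup_N\frac{M(N)\log^{2/3}N}{N^{5/3}}\lesssim W_k^{2/3}.$$
Letting $k\to\infty$ proves the upper bound.

For the converse, fix $q\in(0,1]$. We construct a problem with $\sum_i\lambda_i^q<\infty$ on which
$$M(N)\ge\omega_NN(N/\log N)^{2q/(2+q)}\quad\text{infinitely often}.\tag{9}$$
The theorem is the case $q=1$.

We choose integers $N_1<N_2<\cdots$ recursively, and set
$$T_k=(N_k/\log N_k)^{2/(2+q)},\qquad\tau_k=T_k^2/N_k,\qquad m_k=\lfloor2^{-k-2}T_k^q\rfloor .$$
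Both $\tau_k$ and $T_k/\tau_k$ tend to infinity with $N_k$, and $\tau_k\le T_k\le N_k$. We require $\tau_k\ge2^{k+2}$ and, for $k\ge2$, $\tau_k\ge N_{k-1}^2$.

Stage $k$ consists of one eigenvalue $1/\tau_k$ with coefficient $2^{-k/2}$, and $m_k$ eigenvalues $1/T_k$ with coefficient zero. The stages have total trace at most $1/2$. One further eigenvalue, with coefficient zero, brings the trace to one. Then $\|w^*\|=1$ and $\sum_i\lambda_i^q<\infty$.

Let $d_k$ be one plus the number of eigenvalues in the stages before $k$. Take $N=N_k$ and $t=\tau_k\log N=T_k^{1-q/2}$. All eigenvalues in later stages are at most $N^{-2}$, so
$$F(t)\le\frac2N,\qquad D(t)\le d_k+1+\frac{m_kt^2}{T_k^2}+\frac{t^2}{N^2}\le d_k+3 .$$

Set $\epsilon=(d_k+5)/N$ and $T=u_kT_k$, where $u_k^2=2^{-k}/(C_1(d_k+5))$. The number $u_k$ does not depend on $N_k$. For $N_k$ large enough, we have $t\le c_1N$, $\tau_k\le T\le N$, $m_k\ge1$, and
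$$B(T)\ge\frac{2^{-k}\tau_k}{T^2}=C_1\epsilon,\qquad D(T)\ge u_k^2m_k .$$
Lemma A.2 gives $M(N_k)\ge b_kN_kT_k^q$, where $b_k>0$ depends only on the earlier stages. Taking $N_k$ so large that also $\omega_{N_k}\le b_k$ proves (9). ∎

### C.3 Ties and smooth targets

Put $c_2=\eta^2c_0$. Considering $t\le\eta\tau$ and $t>\eta\tau$ separately in Lemma 6.1(a) gives
$$\mathrm{SGD}(N)\ge\min\{(1-\eta)^3S(\tau),\ c_2D(\tau)/N\}\quad\text{for all }\tau>0.\tag{10}$$

**Lemma C.1 (Locating a tie).** Let $\tau\ge1/\lambda_1$ and $S(\tau)>0$. Set $\nu=c_2D(\tau)/S(\tau)$ and $N_0=\max\{1,\lfloor\nu\rfloor\}$. Then
$$\tau\lesssim_WN_0\lesssim_W\nu\qquad\text{and}\qquad M(N_0)\lesssim_WN_0\,\frac{B(\tau)}{S(\tau)}.$$

*Proof.* Since $D(\tau)\ge1$, (2) gives $\nu\ge c_2\tau/W\ge c_2/W$. This proves the first claim. If $\nu<1$, the second follows from $M(1)\lesssim W$ and $B\ge S$.

Otherwise (10) gives $\mathrm{SGD}(N_0)\ge(1-\eta)^3S(\tau)$. Choose $T$ with $(T/\tau)^2=B(\tau)/(\eta S(\tau))$. Then
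$$B(T)\le S(\tau)+(\tau/T)^2B(\tau)=(1+\eta)S(\tau).$$
Apply Lemma A.1 with $\epsilon=S(\tau)$, and bound $D(T)$ by (1). ∎

Write $\epsilon_N=D(\log N)/N$ and $G=\|w^*\|_{H^{-1}}^2$. For large $N$, we have $1\le N\epsilon_N\le\log N$.

**Lemma C.2 (Dichotomy).**

(a) If $G=\infty$, then $M(N)=O(N\log^2N)$ along a subsequence.

(b) If $G<\infty$, then $M(N)=O\big(D(\epsilon_N^{-1/2})/\epsilon_N\big)$.

(c) The order in (b) is exact for one-hot and Gaussian problems in which $\lambda_1\ge1/2$ and $w^*$ is the first eigenvector.

*Proof.* (a) We have $t^2B(t)\to G=\infty$. By (2), the derivative of $\log(t^2B(t))$ is $2S(t)/(tB(t))$ almost everywhere. Since $1/(t\log^2t)$ is integrable at infinity, there are arbitrarily large $\tau$ with $B(\tau)/S(\tau)\le\log^2\tau$. Apply Lemma C.1.

(b) If $t\le\frac12\log N$, then $F(t)\ge R^2/\sqrt N$. Otherwise $D(t)\ge D(\log N)/4$. Lemma 6.1(a) therefore gives $\mathrm{SGD}(N)\ge c_0\epsilon_N/4$ for large $N$.

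Since $B(T)\le G/T^2$, Lemma A.1 applies with $\epsilon=c_0\epsilon_N/4$ and $T=\sqrt{G/\epsilon}$. By (1), $D(T)=O(D(\epsilon_N^{-1/2}))$. The terms $N$ and $W/\epsilon$ are absorbed because $\epsilon_N^{-1/2}\ge\log N$ eventually.

(c) Here $F(2\log N)\le1/N$, and $B(T)\ge T^{-2}$ for $T\ge2$. Apply Lemma A.2 with $t=2\log N$, $\epsilon=5\epsilon_N$ and $T=(C_1\epsilon)^{-1/2}$. ∎

### C.4 Proof of Theorem 5.3

**Necessity.** Suppose the inequality holds with $\beta>1/2$. Lemma C.2(a) forces $G<\infty$. Define $h(u)=e^{-u}D(e^u)$. By (1), $\log h$ is $1$-Lipschitz. Moreover,
$$\int_{\mathbb R}h(u)\,du=\int_0^\infty\frac{D(t)}{t^2}\,dt=2\operatorname{tr}(H)=2.\tag{11}$$

Let $u_N=\log\epsilon_N^{-1/2}$. Then $u_N\sim\frac12\log N$ and $u_{N+1}-u_N\to0$. Lemma C.2(b) reads
$$M(N)=O\Big(\frac{N^{3/2}h(u_N)}{D(\log N)^{3/2}}\Big).$$
For large $N$, we also have $D(\log N)\ge D(u_N)=u_Nh(\log u_N)$. Comparing with the assumed lower bound on $M(N)$ gives
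$$h(u)\ge c\,\frac{(\log u)^\beta}u\,h(\log u)^{3/2}\tag{12}$$
at $u=u_N$, and hence at all large $u$ by the Lipschitz property. Here and below, $c>0$ depends on the problem and may change between inequalities.

Since $D\ge1$ eventually, $h(u)\ge e^{-u}$ for large $u$. Substitute this into (12), and then substitute each resulting bound in turn. For large $u$ we obtain successively
$$h(u)\ge\frac c{u^{5/2}},\qquad h(u)\ge\frac c{u\log^4u},\qquad h(u)\ge\frac{c\,(\log u)^{\beta-3/2}}{u\,(\log\log u)^6}.$$
The last function is not integrable at infinity, because $\beta-3/2>-1$. This contradicts (11).

**Sufficiency.** Let $\ell(t)=\log t\cdot\log^{(2)}t\cdot(\log^{(3)}t)^{3/2}$. For $j\ge j_0$, take the eigenvalue $2^{-j}$ with multiplicity $m_j=\lceil2^j/\ell(2^j)\rceil$. Since $\sum_j1/\ell(2^j)$ converges, their total trace is at most $1/2$ for large $j_0$. Put the remaining trace on $\lambda_1$, and let $w^*$ be the first eigenvector.

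As $m_{j+1}/m_j\to2$, summing geometric series gives $D(t)=\Theta(t/\ell(t))$. Lemma C.2(c) yields
$$M(N)=\Theta\bigg(\Big(\frac{N\ell(\log N)}{\log N}\Big)^{3/2}\frac1{\ell(N)}\bigg)=\Theta\bigg(\frac{N^{3/2}(\log^{(2)}N)^{1/2}(\log^{(4)}N)^{9/4}}{\log^{5/2}N}\bigg).$$
This eventually exceeds the required bound for every $\beta\le1/2$. ∎

### C.5 Proof of Theorem 5.4

**Upper bound.** Put $\epsilon=\mathrm{SGD}(N)/(1-\eta)^3$. If $R^2\le\epsilon$, then $M(N)=N$ as in Appendix B.1, and we take $N_0=N$.

Otherwise let $p=2/(1+\delta)$, and let $\tau$ maximize $v^pS(v)$ over $\{v>0:S(v)>\epsilon\}$. Since $S$ is a left-continuous step function tending to zero, the maximum is attained at some $1/\lambda_i$. In particular, $D(\tau)\ge1$.

By maximality, $S(v)\le(\tau/v)^pS(\tau)$ whenever $S(v)>\epsilon$, which includes all $v\le\tau$. Using (2) and $2/(2-p)\le2/\delta$, we obtain, for all $T>0$,
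$$B(\tau)\le\frac2\delta S(\tau),\qquad B(T)\le\epsilon+\frac2\delta\Big(\frac\tau T\Big)^pS(\tau).\tag{13}$$
Take $\nu$ and $N_0$ from Lemma C.1. The first inequality in (13) gives $M(N_0)\lesssim_WN_0/\delta$.

Since $S(\tau)>\epsilon$, (10) forces $c_2D(\tau)/N\le\epsilon$. Thus $Q=S(\tau)/\epsilon$ satisfies $1<Q\le N/\nu$. It follows that
$$N_0\le N,\qquad Q\lesssim_WN/N_0,\qquad1/\epsilon\le D(\tau)/\epsilon\lesssim N .$$

Choose $T$ with
$$(T/\tau)^2=\Big(\frac{2Q}{\delta\eta}\Big)^{1+\delta}\lesssim_W\frac{N^\delta}\delta\cdot\frac N{N_0}.$$
By (13), $B(T)\le(1+\eta)\epsilon$. The two bounds in (1), together with $\tau\lesssim_WN_0$, give
$$\frac{D(T)}\epsilon\lesssim N\min\{(T/\tau)^2,T\}\lesssim_W\frac{N^\delta}\delta\min\Big\{\frac{N^2}{N_0},N_0^{1/2}N^{3/2}\Big\}.$$
Lemma A.1 completes the bound.

**Lower bound.** Write $\tau=N_0$ and $L=\log N$. Take the eigenvalue $1/\tau$ with coefficient one. Add the eigenvalues $1/(j\log^2j)$ for $j>\tau^2$, and one more that brings the trace to one, all with coefficient zero.

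Let $C$ be a large constant. If $N<C\tau L^2$, the claim follows from $M(N)\ge N$. Otherwise set
$$t=\tau L,\qquad\epsilon=3L^2/N,\qquad T=\sqrt{\tau/(C_1\epsilon)}.$$
Then $t\le c_1N$, $F(t)\le1/N$ and $D(t)\le2+L^2$. Also $\tau\le T\le N$ and $B(T)=C_1\epsilon$.

With $J=\lceil\max\{\tau^2,T\}\rceil$, the indices $J<j\le2J$ give
$$D(T)\gtrsim L^{-4}\min\{T^2/\tau^2,T\}.$$
The claim follows from Lemma A.2. ∎

### C.6 Proof of Theorem 5.5

**Necessity.** Theorem 5.2 gives $\overline\rho\le5/3$. Suppose that $M(N)/N\to\infty$. For each fixed $\delta$, the integers $N_0$ in Theorem 5.4 are then bounded, so $\overline\rho\le3/2+\delta$. Hence $\overline\rho>3/2$ implies $\liminf_NM(N)/N<\infty$, and so $\underline\rho=1$.

**Pairs with $\overline\rho>3/2$.** Use the construction of Appendix C.2 with $q\in(2/3,1]$ and $\omega_N=1/\log N$. By (8) and (9), $\overline\rho=1+2q/(2+q)$, which ranges over $(3/2,5/3]$. The preceding paragraph gives $\underline\rho=1$.

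**Pairs with $\overline\rho\le3/2$.** Fix $0\le q_1\le q_2\le1$. For $j\ge5$, take the eigenvalue $2^{-j}$ with multiplicity
$$m_j=\begin{cases}\lceil2^{q_2j}/j^2\rceil&\text{if }j\text{ is a factorial},\\ \lceil2^{q_1j}/j^2\rceil&\text{otherwise}.\end{cases}$$
Their trace is below $1/2$. Put the remainder on $\lambda_1$, and let $w^*$ be the first eigenvector. Lemma C.2(c) and (1) give $M(N)=N^{1+o(1)}D(\sqrt N)$.

For integers $r\ge5$,
$$m_r\le D(2^r)=1+\sum_jm_j\min\{1,4^{r-j}\}=O(r2^{q_2r}).$$
Taking $r=k!$ shows that $\limsup_t\log D(t)/\log t=q_2$. The lower limit is at least $q_1$.

At $r=\lfloor\sqrt k\rfloor\,k!$, the factorial indices $j\le k!$ contribute $2^{o(r)}$ to the sum. Those with $j\ge(k+1)!\ge2r$ contribute $O(1)$, and all other indices contribute $O(r2^{q_1r})$. The lower limit is therefore exactly $q_1$. We conclude that
$$(\underline\rho,\overline\rho)=(1+q_1/2,\ 1+q_2/2),$$
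which covers all remaining pairs. ∎
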